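# Optimal Decentralized Control and Stabilization of Leader-Follower Networked Systems with an Information-Limited Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear quadratic control of a leader-follower networked system (LFNS) in which the follower, besides applying its own input, may send a limited amount of information to the leader. Luo, Wang and Qi treated the case in which nothing is sent. We consider two agents of arbitrary dimensions, with exact local state measurements and independent nondegenerate Gaussian noises. The follower sees everything the leader sees, and the uplink is measured by directed information. First, for every total information budget over a finite horizon, a linear Gaussian strategy is optimal among all coding and control strategies. It is obtained by adding one water-filling term to the follower's Riccati equation. The resulting coupled equations are solvable, and each solution is globally optimal. Second, the LFNS is stabilizable at a given average rate if and only if it is centrally stabilizable and either the follower can stabilize itself or the rate exceeds the entropy of the modes it cannot control. Under detectability, a time-invariant linear strategy then minimizes the average cost. Finally, we bound the optimal cost over Gaussian and digital uplinks. For a scalar follower state and a Gaussian uplink, the bounds coincide.

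## I. Introduction

Decentralized optimal control asks how agents with different information should minimize a common cost. Witsenhausen [1] showed that the answer can be nonlinear even for linear Gaussian models. Ho and Chu [2] showed that it is linear when the information is partially nested. Explicit solutions are known for two-player state feedback [3], partially ordered networks [4], two-player output feedback [5], and major-minor systems with non-Gaussian noise [6].

Our starting point is the LFNS of Luo, Wang and Qi [7]. The leader drives the follower. The follower sees both states, while the leader sees only its own. Theorem 2 of [7] expresses the finite-horizon optimum through a common and a private Riccati equation, and Theorem 3 of [7] addresses whether the discounted optimal controller is stabilizing. In both, the leader receives nothing from the follower. A follower often has a thin link back to the leader, however, such as the acoustic modem of an underwater vehicle.

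Two lines of work are closest to this situation. The first allows communication between controllers. The uplink in [8], [9] delivers either the exact state or nothing, and [10] optimizes communication within partially nested structures. The second concerns control at a limited rate [11]–[14]. In particular, Tanaka, Mohajerin Esfahani and Mitter [13] proved that linear Gaussian strategies are optimal under a directed information constraint. Extensions cover side information, several sensors and nonlinear plants [15]–[17]. In this second line the transmitter has no actuator of its own.

When the transmitter is also a controller, three difficulties arise: (1) its input changes the source that it later encodes, so partial nestedness is lost; (2) the covariance program of [13] becomes nonconvex; and (3) the follower can quantize its own state to make it easier to describe. The last effect can defeat all linear strategies when each step has a separate budget (Remark 3).

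We show that linear strategies are nevertheless optimal for a total budget or an average rate, when the noises are nondegenerate Gaussian and the follower sees the uplink output. Theorem 1 solves the finite-horizon problem for every budget, and its zero-budget case gives the controller and cost of [7, Theorem 2]. Theorem 2 gives necessary and sufficient stabilization conditions at every rate and, under detectability, the optimal average cost. To our knowledge, these results are new at positive rates. The main new step is Lemma 5, which lower-bounds cost and information separately by expressions whose strategy-dependent parts cancel.

Section II states the problem, and Section III constructs the estimator. Sections IV and V treat the finite and infinite horizons. Section VI considers physical uplinks, Section VII gives an example, and Section VIII concludes.

**Notation:** $\|x\|_M^2=x^\top Mx$ and $x^k=(x(0),\dots,x(k))$. For symmetric $M$, $[M]_+$ is obtained by replacing negative eigenvalues by zero. A matrix is stable if its spectral radius $\rho(\cdot)$ is below one. $I(\cdot\,;\cdot)$ is mutual information and $\mathsf h$ is differential entropy. Logarithms are natural, and $\log^+=\max(\log,0)$. Standard information inequalities are taken from [18].

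## II. Problem Formulation and Preliminaries

### A. Problem Formulation

As in [7], the LFNS is

$$
\begin{aligned}
x_0(k+1)&=A_{00}x_0(k)+B_{00}u_0(k)+w_0(k),\\
x_1(k+1)&=A_{11}x_1(k)+B_{11}u_1(k)+A_{10}x_0(k)+B_{10}u_0(k)+w_1(k),
\end{aligned}\tag{1}
$$

with $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. The vectors $x_i(0)\sim\mathcal N(\bar x_i,\Sigma_{x_i})$ and $w_i(k)\sim\mathcal N(0,\Sigma_{w_i})$ are mutually independent. In stacked form, $X(k+1)=AX(k)+BU(k)+w(k)$, and $w(k)$ has covariance $\Sigma_w$.

Before the inputs are chosen at time $k$, the leader receives a signal

$$s(k)=\phi_k(X^k,s^{k-1},\zeta_k).\tag{2}$$

Here $\phi_k$ is any measurable map into a standard Borel space. The $\zeta_k$ represent channel noise or randomization, and are independent of each other, the initial states and the noises. The information of the leader and of the follower is

$$\mathcal F_0(k)=\sigma(x_0^k,s^k),\qquad \mathcal F_1(k)=\sigma(X^k,s^k),$$

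with $\mathcal F_i(-1)$ trivial. The directed information carried at time $k$ is

$$\mathcal I_k=I\big(x_1^k;s(k)\mid x_0^k,s^{k-1}\big).\tag{3}$$

The cost is

$$J_N=\mathbb E\Big[\sum_{k=0}^N\big(\|X(k)\|_Q^2+\|U(k)\|_R^2\big)+\|X(N+1)\|^2_{P(N+1)}\Big].\tag{4}$$

**Assumption 1.** Each $u_i(k)$ is square integrable and $\mathcal F_i(k)$-measurable.

**Assumption 2.** $Q\ge0$, $R>0$, $P(N+1)\ge0$, $\Sigma_{x_1}>0$ and $\Sigma_{w_1}>0$.

A *strategy* is a choice of signals (2) and of inputs satisfying Assumption 1.

**Problem 1.** Given $b\ge0$, minimize $J_N$ over all strategies with $\sum_{k=0}^N\mathcal I_k\le b$.

### B. Decomposition of Cost and Information

The common Riccati equation is

$$
\begin{aligned}
&\Lambda(k)=R+B^\top P(k+1)B,\qquad K(k)=\Lambda(k)^{-1}B^\top P(k+1)A,\\
&P(k)=Q+A^\top P(k+1)A-K(k)^\top\Lambda(k)K(k).
\end{aligned}\tag{5}
$$

Blocks are indexed by the agents. Put $\mathcal A=[A_{11}\ \ B_{11}]$, $\mathcal E=[I_{n_1}\ \ 0]$, and

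$$
\mathcal K_k=\begin{bmatrix}K_{01}(k)&0\\K_{11}(k)&I\end{bmatrix},\qquad
\mathcal Q_k=\mathcal K_k^\top\Lambda(k)\mathcal K_k,\qquad
z_k=\begin{bmatrix}x_1(k)-\mathbb E[x_1(k)|\mathcal F_0(k)]\\u_1(k)-\mathbb E[u_1(k)|\mathcal F_0(k)]\end{bmatrix}.
$$

The first lemma is the orthogonal decomposition used in [6], [7].

**Lemma 1.** Let $J_N^c=\mathbb E\|X(0)\|^2_{P(0)}+\sum_{k=0}^N\mathrm{Tr}(P(k+1)\Sigma_w)$. Every strategy satisfies

$$J_N=J_N^c+\sum_{k=0}^N\mathbb E\|U(k)+K(k)X(k)\|^2_{\Lambda(k)}\ \ge\ J_N^c+\sum_{k=0}^N\mathbb E\|z_k\|^2_{\mathcal Q_k}.\tag{6}$$

Moreover,

$$\mathcal Q_k=\mathrm{diag}\big(Q_{11}-P_{11}(k),R_{11}\big)+\mathcal A^\top P_{11}(k+1)\mathcal A.\tag{7}$$

*Proof.* By (5),

$$\|U+K(k)X\|^2_{\Lambda(k)}=\|X\|_Q^2+\|U\|_R^2+\|AX+BU\|^2_{P(k+1)}-\|X\|^2_{P(k)}.$$

Setting $x_0=0$ and $u_0=0$ gives (7). Summing along a trajectory gives the equality in (6). Subtracting from $U(k)+K(k)X(k)$ its conditional mean given $\mathcal F_0(k)$ leaves $\mathcal K_kz_k$, which gives the inequality. ∎

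Write $\omega_0=x_1(0)-\bar x_1$ and $\omega_k=w_1(k-1)$ for $k\ge1$, and let $W_k>0$ be the covariance of $\omega_k$. Write also $y_0=(x_0(0),s(0))$ and $y_k=(w_0(k-1),s(k))$. Induction gives $\mathcal F_0(k)=\sigma(y^k)$ and $\mathcal F_1(k)=\sigma(y^k,\omega^k)$. The first component of $y_k$ is independent of $(\omega^k,y^{k-1})$, and future noises are independent of $(\omega^k,y^k)$. Hence, for $k\le N$,

$$\mathcal I_k=I(\omega^k;y_k\mid y^{k-1})=I(\omega^N;y_k\mid y^{k-1}).\tag{8}$$

The next lemma charges information to the time at which a noise occurs, whenever it is reported.

**Lemma 2.** For $k_0\le k\le N$, let $q_k$ be square integrable and measurable with respect to $\mathcal F_0(N)\vee\mathcal F_1(k-1)$. Let $\psi_k(\omega,q)$ be a nonnegative quadratic form with $\psi_k(\omega,0)=\|\omega\|^2_{\Psi_k}$ and $\Psi_k>0$. Then

$$2\sum_{k=0}^N\mathcal I_k\ge\sum_{k=k_0}^N\big[\log\det(W_k\Psi_k)+n_1-\mathbb E\psi_k(\omega_k,q_k)\big].$$

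*Proof.* By (8), the chain rule and the independence of the $\omega_k$,

$$\sum_{k=0}^N\mathcal I_k=I(\omega^N;y^N)=\sum_{k=0}^NI(\omega_k;y^N,\omega^{k-1})\ge\sum_{k=k_0}^NI(\omega_k;q_k).$$

Completing the square gives $\psi_k(\omega,q)\ge\|\omega-D_kq\|^2_{\Psi_k}$ for some matrix $D_k$. Comparison with the density of $\mathcal N(0,\Psi_k^{-1})$ yields

$$2\mathsf h(\omega_k|q_k)\le2\mathsf h(\omega_k-D_kq_k)\le\log\det(2\pi\Psi_k^{-1})+\mathbb E\psi_k(\omega_k,q_k).$$

Subtract this from $2\mathsf h(\omega_k)=\log\det(2\pi W_k)+n_1$. ∎

## III. Optimal Decentralized Estimation

Given gains $G_k$ and matrices $C_k\ge0$, $\Sigma_k>0$, consider the linear strategy

$$
\begin{aligned}
s(k)&=C_k^{1/2}\big(x_1(k)-\hat x_1(k|k-1)\big)+\zeta_k,\qquad\zeta_k\sim\mathcal N(0,I),\\
\hat x_1(k|k)&=\hat x_1(k|k-1)+\Sigma_kC_k^{1/2}s(k),\\
U(k)&=-K(k)\hat X(k|k)-\begin{bmatrix}0\\G_k\end{bmatrix}\big(x_1(k)-\hat x_1(k|k)\big),\\
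\hat x_1(k+1|k)&=[0\ \ I]\,(A-BK(k))\hat X(k|k),
\end{aligned}\tag{9}
$$

where $\hat X(k|k)$ stacks $x_0(k)$ and $\hat x_1(k|k)$, and $\hat x_1(0|-1)=\bar x_1$. Put $\Gamma_k=[I\ \ -G_k^\top]^\top$ and $\bar A_k=\mathcal A\Gamma_k=A_{11}-B_{11}G_k$. The covariance recursion is

$$\Sigma_k=(\Pi_k^{-1}+C_k)^{-1},\qquad\Pi_{k+1}=\bar A_k\Sigma_k\bar A_k^\top+W_{k+1},\tag{10}$$

and we write $F_k=\Sigma_k\Pi_k^{-1}=I-\Sigma_kC_k$.

**Lemma 3.** If (10) holds with $\Pi_0=W_0$, then strategy (9) satisfies $\hat x_1(k|k)=\mathbb E[x_1(k)|\mathcal F_0(k)]$ and

$$\mathcal I_k=\tfrac12\log\det(I+\Pi_kC_k),\qquad J_N=J_N^c+\sum_{k=0}^N\mathrm{Tr}(\Gamma_k^\top\mathcal Q_k\Gamma_k\Sigma_k).$$

*Proof.* The errors $e_k^-=x_1(k)-\hat x_1(k|k-1)$ and $e_k=x_1(k)-\hat x_1(k|k)$ obey

$$e_k=F_ke_k^--\Sigma_kC_k^{1/2}\zeta_k,\qquad e^-_{k+1}=\bar A_ke_k+\omega_{k+1},\qquad U(k)+K(k)X(k)=\mathcal K_k\Gamma_ke_k.\tag{11}$$

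Suppose $e_k^-\sim\mathcal N(0,\Pi_k)$ is independent of $(x_0^k,s^{k-1})$, as it is for $k=0$. Then $e_k$ is uncorrelated with $s(k)$, so by joint Gaussianity it is independent of $\mathcal F_0(k)$. Its covariance is $F_k\Pi_kF_k^\top+\Sigma_kC_k\Sigma_k=\Sigma_k$, and the induction continues. The formulas follow from $\mathcal I_k=\mathsf h(s(k))-\mathsf h(\zeta_k)$ and (6). ∎

The optimal $C_k$ will be given by reverse water-filling. For $\lambda>0$, $\Pi>0$ and symmetric $\Theta$, define

$$\mathcal C_\lambda(\Pi,\Theta)=\Pi^{-1/2}\big[\lambda^{-1}\Pi^{1/2}\Theta\Pi^{1/2}-I\big]_+\Pi^{-1/2}.$$

This rule is classical [18], and dynamic versions for a single decision maker appear in [19], [20].

**Lemma 4.** Let $\Theta\ge0$, $C=\mathcal C_\lambda(\Pi,\Theta)$, $\Sigma=(\Pi^{-1}+C)^{-1}$, $F=\Sigma\Pi^{-1}$ and $T=\Theta-\lambda C$. Let $\mu_i$ be the eigenvalues of $\Pi\Theta$. Then

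$$T=\Theta F=F^\top\Theta,\qquad0\le T\le\lambda\Pi^{-1},\qquad\log\det(I+\Pi C)=\sum_i\log^+(\mu_i/\lambda).\tag{12}$$

Also, $\Theta x=\lambda\Sigma^{-1}x$ on a subspace of dimension $\operatorname{rank}C$.

*Proof.* Use an orthonormal eigenbasis of $\Pi^{1/2}\Theta\Pi^{1/2}$. In it, $\Pi^{1/2}\Sigma^{-1}\Pi^{1/2}$ is diagonal with entries $\max(1,\mu_i/\lambda)$, and $\Pi^{-1/2}F\Pi^{1/2}$ is its inverse. The matrix $\Pi^{1/2}T\Pi^{1/2}$ is diagonal with entries $\min(\mu_i,\lambda)$. All claims follow entrywise. ∎

## IV. Finite-Horizon Optimal Decentralized Control

For $\lambda>0$, couple (10) and $\Pi_0=W_0$ with the backward equations

$$
\begin{aligned}
G_k&=(R_{11}+B_{11}^\top S_{k+1}B_{11})^{-1}B_{11}^\top S_{k+1}A_{11},\\
\Theta_k&=Q_{11}+G_k^\top R_{11}G_k+\bar A_k^\top S_{k+1}\bar A_k-P_{11}(k),\\
C_k&=\mathcal C_\lambda(\Pi_k,\Theta_k),\\
S_k&=P_{11}(k)+\Theta_k-\lambda C_k,
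\end{aligned}\tag{13}
$$

where $S_{N+1}=P_{11}(N+1)$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

1) For any solution of (10) and (13), strategy (9) solves Problem 1 with budget $b=\frac12\sum_{k=0}^N\log\det(I+\Pi_kC_k)$. With $\bar X$ stacking $x_0(0)$ and $\bar x_1$, the optimal cost is

$$J_N^*=\mathbb E\|\bar X\|^2_{P(0)}+\mathrm{Tr}(S_0\Sigma_{x_1})+\sum_{k=0}^N\big[\mathrm{Tr}(P_{00}(k+1)\Sigma_{w_0})+\mathrm{Tr}(S_{k+1}\Sigma_{w_1})\big].\tag{14}$$

2) If $K_{01}(k)\ne0$ for some $k$, every $b\ge0$ arises from a solution with some $\lambda>0$. Otherwise $S_k=P_{11}(k)$, $C_k=0$ is a solution, and it is optimal for every $b$.

Put $T_k=S_k-P_{11}(k)$. When $T_{k+1}\ge0$, (7) shows that the first two lines of (13) are equivalent to

$$(\mathcal Q_k+\mathcal A^\top T_{k+1}\mathcal A)\Gamma_k=\mathcal E^\top\Theta_k.\tag{15}$$

In particular, $\Theta_k=\Gamma_k^\top\mathcal Q_k\Gamma_k+\bar A_k^\top T_{k+1}\bar A_k$. By (12) and backward induction, $T_{N+1}\ge0$ implies $0\le T_k\le\Theta_k$.

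We prove the required lower bound with relaxed boundary conditions, for later use.

**Lemma 5.** Let $k_0\in\{0,1\}$. Suppose (10) and (13) hold for $k_0\le k\le N$, with $\Pi_{k_0}\ge W_{k_0}$ and $T_{N+1}\ge0$. Then every strategy satisfies

$$
\begin{aligned}
&\sum_{k=k_0}^N\mathbb E\|z_k\|^2_{\mathcal Q_k}+\mathbb E\|\mathcal Az_N\|^2_{T_{N+1}}+2\lambda\sum_{k=0}^N\mathcal I_k\\
&\quad\ge\sum_{k=k_0}^N\big[\mathrm{Tr}(T_kW_k)+\lambda\log\det(I+\Pi_kC_k)\big]-\lambda\log\det(\Pi_{k_0}W_{k_0}^{-1}).
\end{aligned}\tag{16}
$$

*Proof.* The only properties of the matrices that we use are $\mathcal Q_k\ge0$, $T_k=\Theta_k-\lambda C_k$, (10), (12) and (15). Dividing $\mathcal Q_k,T_k,\Theta_k$ by $\lambda$, we may take $\lambda=1$. Adding $\mathcal A^\top T_{N+1}\mathcal A$ to $\mathcal Q_N$, we may take $T_{N+1}=0$. Unmarked sums run over $k_0\le k\le N$.

*Step 1: auxiliary matrices.* Let $\Phi_k=\bar A_kF_k$ and $V_{N+1}=L_{N+1}=0$, and define

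$$V_k=F_k^\top\Gamma_k^\top\mathcal Q_k\Gamma_kF_k+\Phi_k^\top V_{k+1}\Phi_k,\qquad L_k=F_k^\top C_k+\Phi_k^\top L_{k+1}\Phi_k.$$

Since $F_k^\top C_k=\Pi_k^{-1}-\Pi_k^{-1}\Sigma_k\Pi_k^{-1}\ge0$, both are positive semidefinite. By (12), $T_k=F_k^\top(T_k+C_k)=F_k^\top\Theta_kF_k+F_k^\top C_k$. Induction then gives $T_k=V_k+L_k$. Next set

$$\Delta_k=\Sigma_k^{-1}-\bar A_k^\top L_{k+1}\bar A_k,\qquad H_k=\Pi_k^{-1}-L_k=F_k^\top\Delta_kF_k.$$

The strict inequality $\bar A_k\Sigma_k\bar A_k^\top<\Pi_{k+1}$ is equivalent to $\bar A_k^\top\Pi_{k+1}^{-1}\bar A_k<\Sigma_k^{-1}$. As $L_{k+1}\le T_{k+1}\le\Pi_{k+1}^{-1}$, we get $\Delta_k>0$ and $H_k>0$. Finally, $T_k\le\Pi_k^{-1}$ gives $V_k\le H_k$.

*Step 2: a statistic of the leader's information.* Put $z_{-1}=0$. By (1), the vector $\nu_k=\mathcal Az_{k-1}+\omega_k-\mathcal Ez_k$ equals $\mathbb E[x_1(k)|\mathcal F_0(k)]-\mathbb E[x_1(k)|\mathcal F_0(k-1)]$. As in a Kalman smoother, define backward

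$$p_k=T_k\nu_k+\Phi_k^\top p_{k+1},\qquad p_{N+1}=0.$$

Each $p_k$ is $\mathcal F_0(N)$-measurable. Set

$$q_k=p_k-\mathbb E[p_k|\mathcal F_1(k-1)],\qquad a_k=\mathbb E[p_k|\mathcal F_1(k-1)]-T_k\mathcal Az_{k-1},$$

so that $q_{N+1}=a_{N+1}=0$, and $q_k$ is admissible in Lemma 2. By (15) and (12),

$$g_k:=F_k^\top\Gamma_k^\top\mathcal Q_kz_k=T_k\mathcal Ez_k-\Phi_k^\top T_{k+1}\mathcal Az_k.$$

The recursion for $p_k$ therefore reads $q_k+a_k=T_k\omega_k-g_k+\Phi_k^\top(q_{k+1}+a_{k+1})$. Rearranging it,

$$\xi_k:=q_k-\Phi_k^\top q_{k+1}-L_k\omega_k=V_k\omega_k-g_k+\Phi_k^\top a_{k+1}-a_k.\tag{17}$$

The first expression shows that $\mathbb E[\xi_k|\mathcal F_1(k-1)]=0$. The second shows that $\xi_k$ is $\mathcal F_1(k)$-measurable. The strategy will enter both bounds below only through the number

$$\Omega=\sum\mathbb E\big[\|\xi_k\|^2_{H_k^{-1}}-2\omega_k^\top\xi_k\big].$$

*Step 3: the cost.* The vectors $\eta_k=\omega_k-H_k^{-1}\xi_k$ are martingale differences for $\mathcal F_1$. Let $\chi_{k_0}=\eta_{k_0}$ and $\chi_{k+1}=\Phi_k\chi_k+\eta_{k+1}$. Since $\mathcal Q_k\ge0$,

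$$\|z_k\|^2_{\mathcal Q_k}\ge2\chi_k^\top g_k-\|\Gamma_kF_k\chi_k\|^2_{\mathcal Q_k}.$$

Orthogonality of the $\eta_k$ and the definition of $V_k$ give $\sum\mathbb E\|\Gamma_kF_k\chi_k\|^2_{\mathcal Q_k}=\sum\mathbb E\|\eta_k\|^2_{V_k}$.

Now substitute $g_k=V_k\omega_k-\xi_k+\Phi_k^\top a_{k+1}-a_k$ from (17). The terms containing $a$ telescope to zero, because $\mathbb E[\eta_k^\top a_k]=0$. As $V_k\omega_k-\xi_k$ is a martingale difference, $\sum\mathbb E[\chi_k^\top g_k]=\sum\mathbb E[\eta_k^\top(V_k\omega_k-\xi_k)]$. Hence

$$
\begin{aligned}
\sum\mathbb E\|z_k\|^2_{\mathcal Q_k}&\ge\sum\mathbb E\big[\|\omega_k\|^2_{V_k}-\|H_k^{-1}\xi_k\|^2_{V_k}-2\omega_k^\top\xi_k+2\|\xi_k\|^2_{H_k^{-1}}\big]\\
&\ge\sum\mathrm{Tr}(V_kW_k)+\Omega,
\end{aligned}\tag{18}
$$

where the last step uses $V_k\le H_k$.

*Step 4: the information.* Let $Y_{k_0}=0$ and $Y_{k+1}=\Phi_kH_k^{-1}\Phi_k^\top=\bar A_k\Delta_k^{-1}\bar A_k^\top$. Define

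$$\psi_k(\omega,q)=\|\omega\|^2_{W_k^{-1}+L_k}-2\omega^\top q+\|q-L_k\omega\|^2_{H_k^{-1}}-\|q\|^2_{Y_k}.$$

We claim that $\psi_k\ge0$. Completing the square in $x-\omega$ gives

$$\psi_k(\omega,q)+\|q\|^2_{Y_k}=\max_x\big[\|x\|^2_{L_k}-2q^\top x-\|x-\omega\|^2_{\Pi_k^{-1}}+\|\omega\|^2_{W_k^{-1}}\big].$$

For $k=k_0$, take $x=0$ and use $\Pi_{k_0}\ge W_{k_0}$. For $k>k_0$, take $x=\bar A_{k-1}x'$. By (10) and the Cauchy–Schwarz inequality,

$$\|\bar A_{k-1}x'-\omega\|^2_{\Pi_k^{-1}}\le\|x'\|^2_{\Sigma_{k-1}^{-1}}+\|\omega\|^2_{W_k^{-1}}.$$

So the maximum is at least $\max_{x'}[-\|x'\|^2_{\Delta_{k-1}}-2q^\top\bar A_{k-1}x']=\|q\|^2_{Y_k}$, which proves the claim.

By (17), $q_k=L_k\omega_k+\xi_k+\Phi_k^\top q_{k+1}$, and $\mathbb E[q_{k+1}|\mathcal F_1(k)]=0$. Thus

$$n_1-\mathbb E\psi_k(\omega_k,q_k)=\mathrm{Tr}(L_kW_k)+\mathbb E\big[2\omega_k^\top\xi_k-\|\xi_k\|^2_{H_k^{-1}}+\|q_k\|^2_{Y_k}-\|q_{k+1}\|^2_{Y_{k+1}}\big].$$

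The last two terms telescope to zero. With $\Psi_k=W_k^{-1}+L_k+L_kH_k^{-1}L_k$, Lemma 2 gives

$$2\sum_{k=0}^N\mathcal I_k\ge\sum\big[\log\det(W_k\Psi_k)+\mathrm{Tr}(L_kW_k)\big]-\Omega.\tag{19}$$

*Step 5: adding the bounds.* In the sum of (18) and (19), $\Omega$ cancels and $V_k+L_k=T_k$. It remains to evaluate the determinants. Since $L_k+L_kH_k^{-1}L_k=L_k(I-\Pi_kL_k)^{-1}$,

$$W_k\Psi_k=\big(I-(\Pi_k-W_k)L_k\big)(I-\Pi_kL_k)^{-1}.$$

Put $\delta_k=\det(I-(\Pi_k-W_k)L_k)$, so $\delta_{N+1}=1$. By (10), $\det(\Sigma_k\Delta_k)=\delta_{k+1}$. Hence $\det(I-\Pi_kL_k)=\det(\Pi_kH_k)=\delta_{k+1}\det F_k$. As $F_k^{-1}=I+\Pi_kC_k$,

$$\prod_{k=k_0}^N\det(W_k\Psi_k)=\delta_{k_0}\prod_{k=k_0}^N\det(I+\Pi_kC_k).$$

Finally, $L_{k_0}\le\Pi_{k_0}^{-1}$ and $\Pi_{k_0}\ge W_{k_0}$ give $\delta_{k_0}\ge\det(W_{k_0}\Pi_{k_0}^{-1})$. This proves (16). ∎

*Proof of Theorem 1.* 1) Lemma 1 and Lemma 5 with $k_0=0$ show that every strategy within the budget has $J_N\ge J_N^c+\sum_{k=0}^N\mathrm{Tr}(T_kW_k)$. The right side equals (14). By (12), $\Theta_k\Sigma_k=T_k\Pi_k$, so

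$$\mathrm{Tr}(\Gamma_k^\top\mathcal Q_k\Gamma_k\Sigma_k)=\mathrm{Tr}(T_k\Pi_k)-\mathrm{Tr}(T_{k+1}\Pi_{k+1})+\mathrm{Tr}(T_{k+1}W_{k+1}).\tag{20}$$

Summing and applying Lemma 3 shows that (9) attains the bound and uses exactly the budget.

2) If $K_{01}\equiv0$, then $G_k=K_{11}(k)$ gives $\mathcal K_k\Gamma_k=0$. Thus (15) holds with $T_k=\Theta_k=0$, and the cost is $J_N^c$, which is minimal by (6).

Now let $K_{01}(j)\ne0$. Since $\Lambda(j)\ge R\ge\epsilon I$ for some $\epsilon>0$, we have $\Theta_j\ge\epsilon K_{01}(j)^\top K_{01}(j)$. Whenever $\Pi_j\ge W_j$, therefore,

$$\rho(\Pi_j\Theta_j)\ge\mu_*:=\epsilon\,\rho\big(K_{01}(j)W_jK_{01}(j)^\top\big)>0.\tag{21}$$

Given $\lambda>0$ and any matrices $\Pi_k\ge W_k$, run (13) backward and put $\beta=\frac12\sum_{k=0}^N\log\det(I+\Pi_kC_k)$. Each pair $(G_k,\Theta_k)$ is a continuous function of $T_{k+1}\ge0$, and $0\le T_k\le\Theta_k$. By induction these matrices are bounded independently of $(\lambda,\Pi)$. Running (10) forward from $W_0$ with the resulting $G_k,C_k$ gives matrices $\Pi'_k$ with $W_k\le\Pi'_k\le c_0I$, for a constant $c_0$.

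Put $\lambda_1=\mu_*e^{-2b}$, and choose $\lambda_2>\lambda_1$ above all possible values of $c_0\rho(\Theta_k)$. On the compact convex set $\{\lambda_1\le\lambda\le\lambda_2,\ W_k\le\Pi_k\le c_0I\}$, send $\Pi$ to $\Pi'$, and send $\lambda$ to the point of $[\lambda_1,\lambda_2]$ nearest to $\lambda+\beta-b$. This map is continuous, so Brouwer's theorem gives a fixed point, which solves (10) and (13).

If $\beta>b$ there, then $\lambda=\lambda_2$, and (12) gives $\beta=0$. If $\beta<b$, then $\lambda=\lambda_1$, and (12) and (21) give $\beta\ge b$. Both are contradictions, so $\beta=b$. ∎

**Remark 1.** For $b=0$ all $C_k$ vanish, and (9), (13) and (14) become the controller, private Riccati equation and cost of [7, Theorem 2]. The uplink changes that Riccati equation only by the term $-\lambda C_k$. For $B_{11}=0$, $R_{01}=0$ and no leader state, Problem 1 is the fully observed tradeoff of [13].

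**Remark 2.** The proof is unchanged if $Q$ and $R$ depend on $k$. In particular, it covers discounted finite-horizon costs.

**Remark 3.** Linear optimality fails if each step has its own budget. Take scalar states, $N=1$, $A_{00}=B_{00}=A_{10}=0$ and $A_{11}=B_{10}=B_{11}=1$. Let $Q=0$, $R=\mathrm{diag}(\epsilon,1)$, $P(2)=\mathrm{diag}(0,1/\epsilon)$, $x_1(0)\sim\mathcal N(0,1)$ and $\Sigma_{w_1}=\epsilon^2$. Require $\mathcal I_0=0$ and $\mathcal I_1\le\log2$.

In a linear Gaussian strategy, let $-g$ be the coefficient of $x_1(0)$ in $u_1(0)$. The leader's error variance at time 1 is at least $(1-g)^2/4$, so

$$J_1\ge g^2+\frac{(1-g)^2}{4(1+\epsilon)}\ge\frac1{5+4\epsilon}.$$

Instead, send $s(1)=\sqrt{2/\pi}\,\mathrm{sgn}\,x_1(0)$, which the follower can compute at time 0. Use $u_1(0)=u_1(1)=(s(1)-x_1(0))/2$, $u_0(0)=0$ and $u_0(1)=-s(1)$. The cost is $\frac12-\frac1\pi+(2+\frac2\pi)\epsilon$. For $\epsilon=10^{-3}$ this is below $0.185$, while the linear bound exceeds $0.199$.

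## V. Infinite-Horizon Optimal Decentralized Feedback Stabilization Control

### A. Problem Formulation

The average cost and the rate of a strategy are

$$\mathcal J=\limsup_{N\to\infty}\frac1N\sum_{k=0}^N\mathbb E\big[\|X(k)\|_Q^2+\|U(k)\|_R^2\big],\qquad\mathcal R=\limsup_{N\to\infty}\frac1N\sum_{k=0}^N\mathcal I_k.$$

We use the average cost in place of the discounted cost of [7]. A bound on $\mathcal R$ does not restrict communication on any finite initial interval, which is where a discounted cost is concentrated.

**Definition 1.** A strategy is *bounded* if $\sum_{k=0}^N\mathbb E\|X(k)\|^2=O(N)$. It is *mean square stabilizing* if $\mathbb EX(k)\to0$ and $\mathbb E[X(k)X(k)^\top]$ converges to a limit independent of the initial law.

**Assumption 3.** $(A,Q^{1/2})$ is detectable and $\Sigma_{w_0}>0$.

**Problem 2.** Given $r\ge0$, decide whether the LFNS can be stabilized with $\mathcal R\le r$, and minimize $\mathcal J$ over all strategies with $\mathcal R\le r$.

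Denote the infimum by $\mathcal J^*(r)$. Let $h=\sum\log^+|\mu|$, summed with multiplicity over the uncontrollable eigenvalues $\mu$ of $(A_{11},B_{11})$.

### B. Main Results

If $(A,B)$ is stabilizable, the algebraic form of (5) has a unique solution $P\ge0$, and $A-BK$ is stable. We assume this in Lemmas 6–8, drop time indices, and write $W=\Sigma_{w_1}$. A *stationary solution* is a constant solution of (10) and (13), without boundary conditions, with $\lambda>0$, $\Pi>0$ and $S\ge P_{11}$. Its rate is $\frac12\log\det(I+\Pi C)$.

**Lemma 6.** Let $G$ be any gain. Suppose $0<\Sigma\le\Pi$ and $\Pi\ge\bar A\Sigma\bar A^\top+W$, and put $C=\Sigma^{-1}-\Pi^{-1}$. Then (9) with these constant matrices is mean square stabilizing, and

$$\mathcal R\le\tfrac12\log\det(\Pi\Sigma^{-1}),\qquad\mathcal J\le\mathrm{Tr}(P\Sigma_w)+\mathrm{Tr}(\Gamma^\top\mathcal Q\Gamma\Sigma).$$

*Proof.* Since $\Sigma=F\Pi F^\top+\Sigma C\Sigma$,

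$$\Pi\ge(\bar AF)\Pi(\bar AF)^\top+\bar A\Sigma C\Sigma\bar A^\top+W.$$

Thus $\bar AF$ is stable. By (11), the covariances of $e_k^-$ and $e_k$ converge to limits at most $\Pi$ and $\Sigma$, with equality if $\Pi=\bar A\Sigma\bar A^\top+W$. Also $X(k+1)=(A-BK)X(k)+B\mathcal K\Gamma e_k+w(k)$, so $(X,e^-)$ is a stable linear system driven by white noise. The bounds follow from $\mathcal I_k\le\mathsf h(s(k))-\mathsf h(\zeta_k)$ and the equality in (6). ∎

**Lemma 7.** Every strategy with $\mathcal J<\infty$ is bounded. Given a stationary solution of rate $r_*$, every strategy satisfies

$$\mathcal J+2\lambda\mathcal R\ge\mathrm{Tr}(P\Sigma_w)+\mathrm{Tr}(TW)+2\lambda r_*.\tag{22}$$

*Proof.* Choose $D$ with $A-DQ^{1/2}$ stable. Then $X$ is the response of this stable matrix to the input $DQ^{1/2}X+BU+w$, whose average power is finite when $\mathcal J<\infty$. This proves the first claim, using only detectability.

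For (22), assume $\mathcal J<\infty$. Then $\mathbb E\|X(N+1)\|^2$ is bounded along a subsequence. The identity $x_1(N+1)-\mathbb E[x_1(N+1)|\mathcal F_0(N)]=\mathcal Az_N+\omega_{N+1}$ has orthogonal summands, so $\mathbb E\|\mathcal Az_N\|^2$ is bounded there too. Apply Lemma 1 with $P(N+1)=P$ and Lemma 5 with $k_0=1$. Divide by $N$ and pass to the limit along the subsequence. ∎

Stationary solutions can be found from a finite-dimensional program. For symmetric $M$ of size $n_1+m_1$, put

$$\Sigma(M)=\mathcal EM\mathcal E^\top,\qquad\Pi(M)=\mathcal AM\mathcal A^\top+W,\qquad\mathcal D=\{M\ge0:\ 0<\Sigma(M)\le\Pi(M)\}.$$

On the convex set $\mathcal D$, define

$$\varphi(M)=\tfrac12\log\det\big(\Pi(M)\Sigma(M)^{-1}\big),\qquad f_\lambda(M)=\mathrm{Tr}(\mathcal QM)+2\lambda\varphi(M).$$

If $B_{11}\ne0$, then $f_\lambda$ is strictly concave in the direction $\mathrm{diag}(0,I)$, so it is not convex. Call $M\in\mathcal D$ *critical* if $\mathrm{Tr}\big(\nabla f_\lambda(M)(M'-M)\big)\ge0$ for all $M'\in\mathcal D$.

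**Lemma 8.** Every critical point $M$ of $f_\lambda$ yields a stationary solution with the same $\lambda$ and rate $\varphi(M)$. It is a global minimizer of $f_\lambda$ on $\mathcal D$.

*Proof.* Write $\Sigma=\Sigma(M)$, $\Pi=\Pi(M)$, $C=\Sigma^{-1}-\Pi^{-1}$ and $F=\Sigma\Pi^{-1}$. Define $G$ by $\Gamma=M\mathcal E^\top\Sigma^{-1}$. Then $M=\Gamma\Sigma\Gamma^\top+\mathrm{diag}(0,M_0)$ with $M_0\ge0$. Hence Lemma 6 applies, and $\bar AF$ is stable.

The point $M$ minimizes the linear function $\mathrm{Tr}(\nabla f_\lambda(M)\,\cdot)$ over the closure of $\mathcal D$. This semidefinite program is strictly feasible at a small multiple of $I$. So there are multipliers $Z,\Xi\ge0$ such that, with $T=\lambda\Pi^{-1}-\Xi$ and $\Theta=\lambda\Sigma^{-1}-\Xi$,

$$Z=\mathcal Q+\mathcal A^\top T\mathcal A-\mathcal E^\top\Theta\mathcal E,\qquad ZM=0,\qquad\Xi(\Pi-\Sigma)=0.$$

Thus $Z\Gamma=0$, which is (15). Also $\Theta=T+\lambda C$, and $\Xi F=\Xi$ gives $T=\Theta F=F^\top\Theta$. Consequently,

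$$T=(\bar AF)^\top T(\bar AF)+F^\top\Gamma^\top\mathcal Q\Gamma F+\lambda F^\top C.$$

The last two terms are positive semidefinite, so $T\ge0$. Put $S=P_{11}+T$. The lower right block of $Z$ is $R_{11}+B_{11}^\top SB_{11}>0$. Hence $ZM=0$ forces $M_0=0$, and (10) holds.

Next,

$$\lambda^{-1}\Pi^{1/2}\Theta\Pi^{1/2}-I=\Pi^{1/2}C\Pi^{1/2}-\lambda^{-1}\Pi^{1/2}\Xi\Pi^{1/2}.$$

This is a difference of positive semidefinite matrices with zero product, since $\Xi\Pi C=\Xi(\Pi-\Sigma)\Sigma^{-1}=0$. Therefore $C=\mathcal C_\lambda(\Pi,\Theta)$, and we have a stationary solution.

By (20), $f_\lambda(M)=\mathrm{Tr}(TW)+2\lambda\varphi(M)$. For any $M'\in\mathcal D$, Lemma 6 gives a strategy with $\mathcal J+2\lambda\mathcal R\le\mathrm{Tr}(P\Sigma_w)+f_\lambda(M')$. Now (22) gives $f_\lambda(M')\ge f_\lambda(M)$. ∎

**Theorem 2.** Let Assumptions 1–3 hold and let $r\ge0$. The following are equivalent.

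1) Some strategy with $\mathcal R\le r$ is bounded.

2) $(A,B)$ is stabilizable, and either $(A_{11},B_{11})$ is stabilizable or $r>h$.

3) $(A,B)$ is stabilizable, and there is a stationary solution of rate at most $r$.

Suppose these conditions hold. If $K_{01}\ne0$, there is a stationary solution of rate exactly $r$. For any such solution, the time-invariant strategy (9) is mean square stabilizing and solves Problem 2, with

$$\mathcal J^*(r)=\mathrm{Tr}(P_{00}\Sigma_{w_0})+\mathrm{Tr}(S\Sigma_{w_1}).\tag{23}$$

If $K_{01}=0$, the strategy with $G=K_{11}$ and $C=0$ is stabilizing and optimal, and (23) holds with $S=P_{11}$.

*Proof.* 'Necessity', 1) ⇒ 2). Suppose $v^*A=\mu v^*$ and $v^*B=0$, with $v\ne0$ and $|\mu|\ge1$. Then $v^*X(k)$ is uncontrolled, and its variance grows at least linearly because $\Sigma_w>0$. So $(A,B)$ must be stabilizable.

Suppose $(A_{11},B_{11})$ is not stabilizable. We use the entropy power argument of Nair and Evans [11]. There is a matrix $\Upsilon$ of full row rank $n_u\ge1$ with $\Upsilon B_{11}=0$, $\Upsilon A_{11}=A_u\Upsilon$ and $\log|\det A_u|=h$. Define

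$$\theta_k=\sum_{j=0}^kA_u^{k-j}\Upsilon\omega_j,\qquad\beta_k=\exp\big(2\mathsf h(\theta_k|y^k)/n_u\big).$$

By (8), $I(\theta_k;y^k)<\infty$, so $\beta_k>0$. The difference $\Upsilon x_1(k)-\theta_k$ is $\mathcal F_0(k)$-measurable, so the Gaussian entropy bound gives $\beta_k\le c_1\mathbb E\|X(k)\|^2$ for a constant $c_1$. Hence the averages of the $\beta_k$ are bounded by some $\bar\beta$, and $\beta_N=O(N)$.

Since $\theta_k=A_u\theta_{k-1}+\Upsilon\omega_k$, (8) and the conditional entropy power inequality give a constant $c_2>0$ such that

$$\mathcal I_k\ge\mathsf h(\theta_k|y^{k-1})-\mathsf h(\theta_k|y^k)\ge h+\frac{n_u}2\log\frac{\beta_{k-1}}{\beta_k}+\frac{n_u}2\log\Big(1+\frac{c_2}{\beta_{k-1}}\Big).$$

Average over $1\le k\le N$. The middle term telescopes, and the last is convex and decreasing in $\beta_{k-1}$. Thus $r\ge h+\frac{n_u}2\log(1+c_2/\bar\beta)>h$.

'Sufficiency', 2) ⇒ 3). There are three cases.

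*Case $K_{01}=0$.* Then $A-BK$ is block triangular, so $A_{11}-B_{11}K_{11}$ is stable. Take $G=K_{11}$ and $T=\Theta=C=0$, and solve the Lyapunov equation (10) for $\Pi$.

*Case $r=0$.* Then $(A_{11},B_{11})$ is stabilizable. Also $(A_{11},Q_{11}^{1/2})$ is detectable, since an undetectable eigenvector $x$ would give an undetectable eigenvector $(0,x)$ of $A$. Let $S$ be the stabilizing Riccati solution for $(A_{11},B_{11},Q_{11},R_{11})$, with gain $G$. By (7), $T=\Gamma^\top\mathcal Q\Gamma+\bar A^\top T\bar A$, so $T\ge0$. Take $\Theta=T$ and $C=0$, solve (10) for $\Pi$, and choose $\lambda>\rho(\Pi\Theta)$.

*Case $r>h$ and $K_{01}\ne0$.* We first find a strategy with finite cost $\mathcal J'$ and rate $r'<r$. Choose $G$ that stabilizes the controllable part of $(A_{11},B_{11})$. Given $\epsilon>0$, choose real coordinates in which $\bar A$ is block diagonal, the $j$th block having all eigenvalues of modulus $\alpha_j$ and norm at most $\alpha_j+\epsilon$. For large $t$, Lemma 6 applies to

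$$\Sigma=tI,\qquad\Pi=t\,\mathrm{diag}_j\big(\max(1,\alpha_j+2\epsilon)^2I\big).$$

Its rate bound tends to $h$ as $\epsilon\to0$, so a small $\epsilon$ gives the required strategy.

Put $\lambda_1=\mu_*e^{-2r}$, with $\mu_*$ as in (21), and choose $\lambda_2>\lambda_1$ with $2\lambda_2(r-r')>\mathcal J'$. Consider on $\mathcal D$ the function

$$f(M)=\max_{\lambda_1\le\lambda\le\lambda_2}\big[f_\lambda(M)-2\lambda r\big].$$

We show that its sublevel sets are compact. On such a set, the nonnegative quantities $\mathrm{Tr}(\mathcal QM)$ and $\varphi(M)$ are bounded. Let $z=(x,v)$ be centered with covariance $M$, so that $\mathbb E\|\mathcal Kz\|^2$ is bounded. We have

$$\begin{bmatrix}0\\\mathcal Az\end{bmatrix}=(A-BK)\begin{bmatrix}0\\x\end{bmatrix}+B\mathcal Kz.$$

Choose a quadratic norm in which $A-BK$ has norm $\alpha<1$, and let $\tau$ be the root mean square norm of $(0,x)$. The constraint $\Sigma(M)\le\Pi(M)$ gives $\tau\le\alpha\tau+\mathrm{const}$. So $x$ is bounded in mean square, and so is $v$, by the second block of $\mathcal Kz$. Thus $M$ is bounded. Finally, $\det\Sigma(M)\ge e^{-2\varphi(M)}\det W$ keeps $\Sigma(M)$ away from singular matrices.

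Hence $f$ has a minimizer $M$. If $\varphi(M)>r$, then $M$ is critical for $f_{\lambda_2}$. Lemmas 7 and 8 then give $\mathcal J'+2\lambda_2r'\ge2\lambda_2r$, contrary to the choice of $\lambda_2$. If $\varphi(M)<r$, then $M$ is critical for $f_{\lambda_1}$. Lemma 8, (12) and (21) then give $\varphi(M)\ge r$, again a contradiction.

So $\varphi(M)=r$. Minimality now gives $\max_\lambda\mathrm{Tr}\big(\nabla f_\lambda(M)(M'-M)\big)\ge0$ for every $M'\in\mathcal D$. The trace is affine in each of $\lambda$ and $M'$, and $\lambda$ ranges over a compact interval. By the minimax theorem, one $\lambda$ works for all $M'$. Lemma 8 yields a stationary solution of rate $r$.

'Stability and optimality'. By Lemma 6 and (20), a stationary solution of rate $r_*$ gives a mean square stabilizing strategy with $\mathcal R\le r_*$ and $\mathcal J\le\mathrm{Tr}(P\Sigma_w)+\mathrm{Tr}(TW)$. This proves 3) ⇒ 1). If $r_*=r$, then (22) shows that no strategy with $\mathcal R\le r$ does better, which proves (23). If $K_{01}=0$, the solution with $T=0$ is valid for every $\lambda>0$, and we let $\lambda\to0$ in (22). ∎

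**Remark 4.** At $r=0$, condition 2) says that $(A,B)$ and $(A_{11},B_{11})$ are stabilizable, in agreement with the linear theory of [4], [5]. It covers all admissible strategies, whereas the inequalities in [7, Theorem 3] concern one discounted controller. At $B_{11}=0$, the threshold $h$ is that of [11].

**Remark 5.** If $n_1=1$ and the solution has rate $r$, then $F=e^{-2r}$, and (12)–(13) reduce to

$$S=(1-e^{-2r})P_{11}+e^{-2r}\big(Q_{11}+G^\top R_{11}G+\bar A^2S\big).\tag{24}$$

This is the equation of [9] for an uplink that drops packets with probability $e^{-2r}$.

## VI. Applications to Gaussian and Digital Uplinks

### A. Uplink Models

A *Gaussian uplink* allows $\ell$ uses per period of a scalar channel with independent additive $\mathcal N(0,1)$ noise. The follower sees each output before the next use, and its long-run average power per use is at most $\kappa>0$. Put $c=\frac12\log(1+\kappa)$.

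A *digital uplink* carries one binary word per period, from a prefix-free code that may depend on the leader's information. The agents may share randomness.

### B. Achievable Costs

Put $d=\min(n_1,m_0+m_1)$, and set $\mathcal J^*(r)=\infty$ for $r<0$. The coding tools below are known, and single-controller analogues appear in [12], [21].

**Theorem 3.** Let Assumptions 1–3 hold.

1) The infimal average cost $\mathcal J_{\rm G}$ over a Gaussian uplink satisfies

$$\mathcal J^*(\ell c)\le\mathcal J_{\rm G}\le\mathcal J^*\big((\ell-d+1)c\big).$$

If $n_1=1$, then $\mathcal J_{\rm G}=\mathcal J^*(\ell c)$, and a linear scheme attains this value whenever it is finite.

2) Put $r_2=r/\log2$. A digital uplink with average word length at most $r_2$ gives cost at least $\mathcal J^*(r)$. If $\mathcal J^*(r)$ is finite, it is attained with average length at most $r_2+\log_2(r_2+1)+5$.

*Proof.* A Gaussian channel use with input power $\kappa'$ carries at most $\frac12\log(1+\kappa')$ nats, also with feedback. By concavity, $\mathcal R\le\ell c$. For a digital uplink, include the shared randomness in $s(k)$. Then $\mathcal I_k$ is at most the conditional entropy of the word, hence at most $\log2$ times its expected length. This proves both lower bounds.

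For the upper bounds, we may assume that the relevant value of $\mathcal J^*$ is finite. By the first claim of Lemma 7, Theorem 2 then provides an optimal stationary solution.

1) Use the solution for $r=(\ell-d+1)c$. For nonzero $x$ in the subspace of Lemma 4,

$$\|\Gamma x\|^2_{\mathcal Q}=\|x\|^2_\Theta-\|\bar Ax\|_T^2\ge\lambda\big(\|x\|^2_{\Sigma^{-1}}-\|\bar Ax\|^2_{\Pi^{-1}}\big)>0.$$

So $\mathcal K\Gamma$ is injective there, and $\operatorname{rank}C\le d$.

Write $\Pi^{1/2}C\Pi^{1/2}=\sum_i\sigma_io_io_i^\top$, with $\sigma_i>0$ and orthonormal $o_i$, and put $\vartheta_i=o_i^\top\Pi^{-1/2}e_k^-$. The estimator update in (9) has the same conditional law as $\Pi^{1/2}\sum_io_i\hat\vartheta_i$, where

$$\hat\vartheta_i=\frac{\sigma_i\vartheta_i+\sqrt{\sigma_i}\,\zeta'_i}{1+\sigma_i}$$

and the $\zeta_i'$ are independent standard normals.

Give component $i$ a total of $\ell_i=\lceil\log(1+\sigma_i)/(2c)\rceil$ uses, at the power $\kappa_i\le\kappa$ defined by $(1+\kappa_i)^{\ell_i}=1+\sigma_i$. Since $\sum_i\ell_i<r/c+d=\ell+1$, enough uses are available.

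Apply Elias's scheme [22], designed for $\vartheta_i\sim\mathcal N(0,1)$. Each use sends the receiver's current estimation error, scaled to power $\kappa_i$, and divides the error variance by $1+\kappa_i$. The final estimate has the form $\hat\vartheta_i$, with $\zeta_i'$ a combination of channel noises. The scheme is linear, so this identity holds for any law of $\vartheta_i$. By the proof of Lemma 6, $\mathbb E\vartheta_i^2\to1$, so the power constraint holds.

2) Li and El Gamal [23, Section III] show that, with shared randomness independent of the input, any channel can be simulated exactly by a prefix-free word. Its expected length is at most $\iota+\log_2(\iota+1)+5$, where $\iota<\infty$ is the input-output mutual information in bits. Apply this at each step, with fresh randomness, to the channel $e_k^-\mapsto s(k)$ in (9). The closed-loop law is unchanged, and the limit of $\iota$ is at most $r_2$. ∎

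## VII. Numerical Example

Take scalar states with unit noise variances, $A_{00}=B_{00}=A_{10}=0$, $A_{11}=2$ and $B_{10}=B_{11}=1$. Let $Q=\mathrm{diag}(0,1)$ and $R=\mathrm{diag}(1/3,2)$. Then $P=\mathrm{diag}(0,2)$, $K_{01}=3/2$ and $K_{11}=1/4$. With $F=e^{-2r}$, equation (24) gives

$$\mathcal J^*(r)=S=\frac{7F+\sqrt{49F^2-8F+16}}2,\qquad G=\frac{2S}{2+S}.$$

| Rate (bits per step) | 0 | 0.5 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|
| Optimal cost | 7.275 | 4.212 | 2.940 | 2.199 | 2 |
| Private gain $G$ | 1.569 | 1.356 | 1.190 | 1.047 | 1 |

Rate zero is the information structure of [7], and the limit is centralized control. By Theorem 3, one Gaussian channel use per period with $\kappa=3$ lowers the cost from $7.275$ to $2.940$, and no nonlinear scheme does better.

## VIII. Conclusion

For the two-agent LFNS with nondegenerate Gaussian noise, we have extended the Riccati solution from a silent follower to every total information budget. We have also found the exact stabilization threshold and, under detectability, the optimal average cost at every rate. A single water-filling term accounts for the uplink, and every solution of the coupled equations is globally optimal. Finite-horizon problems with separate budgets at each step can require nonlinear strategies and are not solved here. Non-Gaussian follower noise and deeper hierarchies are also left open.

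## References

[1] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[2] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[3] J. Swigart and S. Lall, "An explicit state-space solution for a decentralized two-player optimal linear-quadratic regulator," *Proc. American Control Conf.*, 2010.

[4] P. Shah and P. A. Parrilo, "$H_2$-optimal decentralized control over posets: A state-space solution for state-feedback," arXiv:1111.1498.

[5] L. Lessard and S. Lall, "Optimal control of two-player systems with output feedback," arXiv:1303.3644.

[6] M. Afshari and A. Mahajan, "Decentralized linear quadratic systems with major and minor agents and non-Gaussian noise," arXiv:2004.11856.

[7] Y. Luo, W. Wang, and Q. Qi, "Decentralized estimation and control for leader-follower networked systems with asymmetric information structure," arXiv:2509.15467.

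[8] S. M. Asghari, Y. Ouyang, and A. Nayyar, "Optimal local and remote controllers with unreliable uplink channels," arXiv:1611.07175.

[9] Y. Ouyang, S. M. Asghari, and A. Nayyar, "Optimal infinite horizon decentralized networked controllers with unreliable communication," arXiv:1806.06497.

[10] H. You and K. Zhang, "Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case," arXiv:2608.13535.

[11] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[12] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[13] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," arXiv:1510.04214.

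[14] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126.

[15] O. Sabag, P. Tian, V. Kostina, and B. Hassibi, "Reducing the LQG cost with minimal communication," arXiv:2109.12246.

[16] S. Li, T. Tanaka, and H. Kim, "Rate lower bounds for multi-sensor networked control and their application to decoder side information," arXiv:2607.04172.

[17] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[19] J. Miao, J. Wu, and E. R. Young, "Multivariate rational inattention," *Econometrica*, vol. 90, 2022.

[20] H. Afrouzi and C. Yang, "Dynamic rational inattention and the Phillips curve," CESifo working paper, 2021.

[21] T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg, and M. Skoglund, "Rate of prefix-free codes in LQG control systems," arXiv:1604.01227.

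[22] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[23] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1701.02827.
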